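# On Solving Minimax Optimization with Any Number of Moves: Following Nested Ridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Ba proved that, in a two-move zero-sum game, the strictly stable fixed points of Follow-the-Ridge (FR) are local minimax and every local minimax is linearly stable. Their theorem is local, leaves marginally stable points undecided, and allows each player only one move. We remove these three restrictions. For games with any number $k$ of alternating moves we propose *Nested Follow-the-Ridge*, a memoryless method that evaluates one gradient and one Hessian per step. When the later moves are nondegenerate, its asymptotically stable points are exactly the local minimax that are isolated among fixed points. For analytic objectives, its Lyapunov stable points are exactly the local minimax. Under uniform nondegeneracy, and without concavity, it finds an $\varepsilon$-approximate local minimax from any initialization. Its leading cost is of order $\kappa^{\frac34(F_{k+2}-2)}\varepsilon^{-3/2}$ oracle calls, where $\kappa$ is the condition number and $F_i$ is the $i$-th Fibonacci number. For every $k$, we prove that no randomized algorithm improves either exponent.

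## 1 Introduction

We study smooth zero-sum games in which two players move alternately, each seeing all earlier moves:
$$\min_{x_1}\ \max_{x_2}\ \min_{x_3}\ \cdots\ f(x_1,\dots,x_k),\qquad k\ge2 .$$
Each move $x_j$ is a vector. The case $k=2$ is ordinary minimax optimization. Longer games arise when a defender can react to an attack, and in finite-horizon robust control.

For $k=2$, Wang et al. (2020) introduced FR, in which the follower compensates for the leader's step so as to stay near its best response. Their main theorem assumes that the follower's Hessian is invertible. It places the local minimax between two sets of fixed points: those whose Jacobian has spectral radius less than $1$, and those where it is at most $1$.

Global guarantees came later for strongly concave followers, where the optimal number of second-order oracle calls is now known to scale as $\kappa^{3/4}\varepsilon^{-3/2}$ (Zhou et al., 2026). These results also concern two moves.

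Our contributions are as follows.

- We prove exact local convergence for every $k$, and replace the two inclusions of Wang et al. by equivalences (Theorem 1).
- We prove that the same method has a global guarantee, with no convexity or concavity in any move (Theorem 2).
- We determine the optimal second-order oracle complexity at high accuracy for every fixed $k$ (Theorems 2 and 3). For $k=2,3,4,5$, the exponent of $\kappa$ is $3/4,\ 9/4,\ 9/2,\ 33/4$. The first value extends the known rate to nonconcave followers. To our knowledge, the others are new even when every move is strongly convex or strongly concave.

## 2 Preliminaries

### 2.1 Minimax optimization with $k$ moves

Write $z=(x_1,\dots,x_k)$ and $\sigma_j=(-1)^{j-1}$, so that move $j$ minimizes $\sigma_jf$. Let $g_j$ and $H_j$ be the gradient and Hessian of $f$ in the variables $(x_j,\dots,x_k)$. Objects with index $k+1$ are empty. Norms are Euclidean or spectral.

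When $H_{j+1}$ is invertible, define
$$J_j=\begin{bmatrix}0\\ I\\ -H_{j+1}^{-1}\nabla^2_{x_{>j}x_j}f\end{bmatrix},\qquad S_j=J_j^\top\,\nabla^2f\,J_j ,$$
where the identity occupies block $j$. The *pivot* $S_j$ is the Schur complement of $H_{j+1}$ in $H_j$. The $j$-th *ridge* is
$$\mathcal R_j=\{z:\ g_j=0,\text{ and }H_i\text{ is invertible with }\sigma_iS_i\succ0\text{ for all }i\ge j\},$$
and $\mathcal R_{k+1}$ is the whole space. Inertia is additive over Schur complements, so these sign conditions depend only on the inertias of $H_j,\dots,H_k$.

**Definition 1 (local minimax).** Let $z^*$ be a stationary point at which $H_2,\dots,H_k$ are invertible. Let $r_{j+1}(x_{\le j})$ be the implicit function defined near $z^*$ by $g_{j+1}=0$, and put $\phi_j(x_{\le j})=f(x_{\le j},r_{j+1}(x_{\le j}))$. Then $z^*$ is a local minimax if, for every $j$, $x_j^*$ is a local minimum of $\sigma_j\phi_j(x^*_{<j},\cdot)$.

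For $k=2$ this is the definition of Wang et al. (2020), which follows Jin et al. (2020).

Implicit differentiation shows that $\phi_j$ has gradient $\nabla_{x_j}f$ and Hessian $S_j$ in $x_j$. The pivots $S_2,\dots,S_k$ are invertible. Hence $z^*$ is a local minimax if and only if $z^*\in\mathcal R_2$ and $x_1^*$ is a local minimum of $\phi:=\phi_1$. In particular, the conditions
$$\nabla f(z^*)=0,\qquad z^*\in\mathcal R_2,\qquad S_1(z^*)\succeq0\tag{1}$$
are necessary. They are sufficient if also $S_1(z^*)\succ0$.

Our global results use the following assumption. Theorem 1 does not need it.

**Assumption 1.** There are $L\ge\mu>0$ and $\rho,\gamma>0$ such that:

1. $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz.
2. If $j\ge2$, $z\in\mathcal R_{j+1}$ and $\|\nabla_{x_j}f(z)\|\le\gamma$, then every eigenvalue of $S_j(z)$ has absolute value at least $\mu$.
3. For each $j\ge1$ and each fixed $x_{<j}$, the function $\sigma_jf$ is bounded below on the corresponding slice of $\mathcal R_{j+1}$.

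We write $\kappa=L/\mu$. Item 2 does not restrict the signs of the eigenvalues.

### 2.2 Stability

A fixed point is *Lyapunov stable* if trajectories that start close enough to it stay in any prescribed neighborhood. It is *asymptotically stable* if they also converge to it. When an update involves a choice among minimizers, we require these properties for every choice.

## 3 Limitations of the Jacobian Test

The objectives $x^4-y^2$ and $-x^4-y^2$ give FR the same Jacobian at the origin, with spectral radius $1$. Only the first has a local minimax there. An equivalence must therefore use nonlinear stability.

Next, consider $f=\cos y+\sin x\sin y$. Since $f_y^2+f_{yy}^2\ge1$, Assumption 1 holds with $\gamma=\mu=1/2$. However, $f_{yy}$ vanishes on curves between the ridges, where the FR update is undefined. Results for strongly concave followers do not apply either.

Finally, a third move changes the geometry. For $0<\mu<1$, consider $\min_x\max_y\min_w$ of
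$$f=\tfrac12x^2+\tfrac{1-\mu}2y^2+\tfrac\mu2(w_1^2+w_2^2)+\sqrt\mu\,(x-y)w_1+xw_2 .$$
Eliminating $w$ leaves $-(\mu y-x)^2/(2\mu)$. Thus $S_3=\mu I$, $S_2=-\mu$ and $S_1=0$. Along the ridge, $w_1=(1-\mu)\mu^{-3/2}x$. A direction in which the leader sees no curvature is amplified by a factor of order $\kappa^{3/2}$. With two moves, this factor is at most of order $\kappa^{1/2}$ (Lemma 1). The largest possible amplification will determine the complexity.

## 4 Nested Follow-the-Ridge

The method has two parameters $\rho,N>0$. Fix $\delta=1/100$. For $j\ge2$, define a tube around $\mathcal R_j$ by
$$U_j=\Big\{z:\ \|g_j\|\le\tfrac{\delta}{\rho N^2},\text{ and }\|H_i^{-1}\|\le2N,\ \sigma_iS_i\succ0\text{ for all }i\ge j\Big\}.$$
Let $U_{k+1}$ be the whole space. The tubes are nested, and membership is decided by $\nabla f(z)$ and $\nabla^2f(z)$.

> **Algorithm 1: Nested Follow-the-Ridge (NFR).** Repeat:
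>
> 1. Let $j\ge1$ be the smallest index with $z\in U_{j+1}$. Call move $j$ *active*.
> 2. Choose $u$ minimizing $\sigma_j\big(\nabla f^\top J_ju+\frac12u^\top S_ju\big)+2\rho\|J_ju\|^3$ subject to $\|J_ju\|\le\frac{\delta}{\rho N}$.
> 3. Set $z\gets z+J_ju-(0,\dots,0,\,H_{j+1}^{-1}g_{j+1})$.

The lower block of $J_ju$ is the correction term of FR, applied to all later moves together. The last term is a Newton step toward the ridge. Step 2 is cubic regularization (Nesterov and Polyak, 2006), with length measured along the ridge. It needs no further oracle calls, and no inner game is solved recursively.

**Theorem 1 (Exact local convergence).** *Let $z^*$ be a point at which $H_2,\dots,H_k$ are invertible. Suppose that $\nabla^2f$ is $\rho$-Lipschitz near $z^*$ and that $N\ge\max_{j\ge2}\|H_j(z^*)^{-1}\|$.*

*(a) If $z^*$ satisfies (1), it is a fixed point of NFR. Otherwise, no trajectory converges to it.*

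*(b) $z^*$ is an asymptotically stable fixed point if and only if it is a local minimax and is isolated among fixed points.*

*(c) If $f$ is analytic near $z^*$, then $z^*$ is a Lyapunov stable fixed point if and only if it is a local minimax. In that case every trajectory starting nearby converges to a local minimax.*

*(d) If (1) holds with $S_1(z^*)\succ0$, nearby trajectories converge to $z^*$ quadratically.*

The proof is in Appendix A. Its main step shows that, while move $j$ is active, NFR decreases the potential
$$V_j=\sigma_j\Big(f-\tfrac12g_{j+1}^\top H_{j+1}^{-1}g_{j+1}\Big)+2\rho\,\|H_{j+1}^{-1}g_{j+1}\|^3 .$$
This argument does not need $H_{j+1}$ to be definite. All later moves of both players can therefore be treated as a single follower.

**Remark 1 (Real eigenvalues).** The original linear statement also extends to $k$ moves. Consider the update $z\gets z-\sum_j\eta_j\sigma_jJ_j\nabla_{x_j}f$, which is FR when $k=2$. The matrix $\mathbf J=[J_1\cdots J_k]$ is invertible, and $\nabla^2f\,\mathbf J$ is block upper triangular with diagonal blocks $S_j$. Conjugating by $\mathbf J$ shows that the Jacobian at a fixed point has the eigenvalues of the symmetric matrices $I-\eta_j\sigma_jS_j$. Both inclusions of Wang et al. follow when $\eta_j>0$ and $\eta_j\|S_j\|<2$.

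### 4.1 Global Convergence and Optimal Complexity

Let $F_1=F_2=1$ and $F_{i+2}=F_{i+1}+F_i$. Under Assumption 1, set
$$N=\frac{(6\kappa)^{F_{k+1}-1}}L,\qquad N'=\frac{(6\kappa)^{F_k-1}}L,\qquad \Theta=L^2NN'=(6\kappa)^{F_{k+2}-2}.\tag{2}$$

**Definition 2.** A point is an *$\varepsilon$-local minimax* if it lies within $\varepsilon/L$ of a point $\check z\in\mathcal R_2$ that has the same first move and satisfies
$$\|\nabla f(\check z)\|\le\varepsilon,\qquad S_1(\check z)\succeq-\Theta^{3/4}\sqrt{\rho\varepsilon}\,I .$$

These are bounds on $\nabla\phi$ and $\nabla^2\phi$ for the ridge through $\check z$.

Let $\Delta_j$ be the gap of move $j$ when it first becomes active: the value of $V_j$ at that iterate, minus the infimum of $\sigma_jf$ on the corresponding slice of $\mathcal R_{j+1}$. Put $\Delta_j=0$ if move $j$ is never active. These numbers do not depend on $\varepsilon$. If $z^0\in\mathcal R_2$, then $\Delta_1=f(z^0)-\inf_{\mathcal R_2}f$ and the other gaps vanish.

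**Theorem 2 (Global convergence).** *Under Assumption 1, run NFR from any $z^0$ with $N$ as in (2).*

*(a) Every accumulation point satisfies (1). If $S_1$ is nonsingular at an accumulation point, that point is a local minimax and the trajectory converges to it quadratically. If $f$ is analytic, every bounded trajectory converges.*

*(b) Let $0<\varepsilon\le1/(\rho N^2)$. Then NFR, followed by the single correction (8), finds an $\varepsilon$-local minimax using at most*
$$2+C\,\Theta^{3/4}\sqrt\rho\,\Big(\Delta_1\varepsilon^{-3/2}+\varepsilon_1^{-3/2}\sum_{j\ge2}\Delta_j\Big)$$
*evaluations of $(\nabla f,\nabla^2f)$. Here $C$ is an absolute constant, and $\varepsilon_1=\min\{\gamma,\ \delta^2\Theta^{-3/2}/(\rho N^2)\}$ does not depend on $\varepsilon$.*

The exponent comes from two facts about matrices. The first says that a very steep direction of the ridge has large curvature for the leader.

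**Lemma 1.** *Let $H=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix}$ be symmetric with $\|H\|\le L$. Suppose $-bI\preceq B^{-1}\preceq b'I$, where $1/L\le b'\le b$. Put $J=\begin{bmatrix}I\\-B^{-1}C^\top\end{bmatrix}$, $S=A-CB^{-1}C^\top$ and $\Lambda=4L^2b'$. Then*
$$S+\Lambda I\succeq\tfrac\Lambda2I,\qquad J^\top J\preceq b\,(S+\Lambda I).$$

The second tracks the two ends of the spectrum separately. A new move enlarges one end by the product of the two previous bounds, which gives the Fibonacci recursion.

**Lemma 2.** *Let $n_l=(6\kappa)^{F_{l+2}-1}$ for $l\ge0$. Let $H$ be symmetric with $l\ge1$ blocks and $\|H\|\le L$. If its pivots satisfy $(-1)^{i-1}S_i\succeq\mu I$ for $i=1,\dots,l$, then*
$$-n_{l-1}I\preceq L\,H^{-1}\preceq n_lI .$$

Both lemmas and Theorem 2 are proved in Appendix B. The next theorem, proved in Appendix C, shows that this growth cannot be avoided.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$, $\kappa\ge1024$, $\Delta>0$ and $0<\varepsilon\le c/(\rho N^2)$. Consider a randomized algorithm that makes at most $Q$ queries, each returning the value and all derivatives of $f$. Suppose it finds an $\varepsilon$-local minimax with probability at least $2/3$, in every dimension, whenever Assumption 1 holds and it is given $z^0\in\mathcal R_2$ with $f(z^0)-\inf_{\mathcal R_2}f\le\Delta$. Then*
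$$Q\ \ge\ c\,(\kappa/1024)^{\frac34(F_{k+2}-2)}\sqrt\rho\,\Delta\,\varepsilon^{-3/2}-2 .$$
*The bound remains true if $\sigma_jS_j\succeq\mu I$ everywhere for all $j\ge2$, and if the algorithm need only return $x_1$ with $\|\nabla\phi(x_1)\|\le\varepsilon$.*

The leading terms of the two bounds differ only in absolute constants, one of which multiplies $\kappa$. They therefore match up to a factor depending on $k$ alone.

### 4.2 General Stackelberg Games

With two moves, FR extends to general-sum games using second derivatives only. This fails from three moves on. Consider scalar moves with costs
$$f_j=\tfrac12x_j^2-x_{j+1}\quad(j<k),\qquad f_k=\tfrac12x_k^2-\alpha\,x_1\cdots x_k .$$
Backward induction gives $x_j=\alpha x_1\cdots x_{j-1}$, with every reduced problem strongly convex. In particular $x_1=\alpha$, so the origin is an equilibrium exactly when $\alpha=0$.

The derivatives of order below $k$ at the origin do not depend on $\alpha$. A memoryless rule that uses only these derivatives, and fixes the equilibrium when $\alpha=0$, has a spurious fixed point for every $\alpha\ne0$. The zero-sum structure is thus what lets Hessians suffice at every depth.

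## 5 Related Work

For two moves, Fiez and Ratliff (2021) showed that gradient descent-ascent with a large finite timescale ratio is stable at strict local minimax. G. Zhang et al. (2020) combined FR with Newton steps and obtained local superlinear convergence.

Another line of work relaxes the invertibility of the follower's Hessian (Chae et al., 2024; Hu and Simchi-Levi, 2026). In particular, Y. Chen et al. (2026) give a gradient method whose reported sequence can converge only to local minimax. We retain invertibility at the points considered, so our results do not subsume theirs.

For strongly concave followers, Luo et al. (2022) and Z. Chen et al. (2021) applied cubic regularization to $\phi$, with complexity $\kappa^{3/2}\varepsilon^{-3/2}$. Ma et al. (2026) gave a single-loop Newton method. The closest work to Theorems 2 and 3 is that of Zhou et al. (2026), who obtain the optimal dependence $\kappa^{3/4}$ with an envelope method. F. Zhang et al. (2026) also prove matching bounds for Hessian oracles. Like these two papers, we derive our lower bound from the hard functions of Carmon et al. (2020). Our new ingredients are the treatment of an indefinite follower block, Lemma 2, and the recursive construction showing that its exponent is sharp.

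Assumption 1 is a quantitative relative of the parametric Morse condition of Bolte et al. (2025). Gradient methods for deeper general-sum hierarchies appear in Sato et al. (2021) and Li et al. (2022). Theorem 1(c) is modeled on the theorem of Absil and Kurdyka (2006) for gradient flows, and its finite-length argument follows Attouch and Bolte (2009).

## 6 Conclusion

Following nested ridges gives exact convergence in zero-sum games of any depth. Under uniform nondegeneracy it also gives a global guarantee, with optimal second-order oracle complexity at high accuracy. We have not treated singular later moves, or determined the optimal number of gradient-only queries for $k\ge3$.

## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.
- H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 2009.
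- J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter. Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074, 2025.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- J. Chae, K. Kim and D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024.
- Y. Chen, K. Cui, J. Kim and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.
- Z. Chen, Z. Hu, Q. Li, Z. Wang and Y. Zhou. A cubic regularization approach for finding local minimax points in nonconvex minimax optimization. arXiv:2110.07098, 2021.
- T. Fiez and L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.
- H. Hu and D. Simchi-Levi. Beyond second-order stationarity: finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.
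- C. Jin, P. Netrapalli and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- Z. Li et al. Solving structured hierarchical games using differential backward induction. *UAI*, 2022.
- L. Luo, Y. Li and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- B. Ma, N. Xiao and J. Zhang. A single-loop regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2606.07003, 2026.
- Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.
- R. Sato, M. Tanaka and A. Takeda. A gradient method for multilevel optimization. *NeurIPS*, 2021.
- Y. Wang, G. Zhang and J. Ba. On solving minimax optimization locally: a Follow-the-Ridge approach. *ICLR*, 2020.
- F. Zhang et al. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.
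- G. Zhang, K. Wu, P. Poupart and Y. Yu. Newton-type methods for minimax optimization. arXiv:2006.14592, 2020.
- Q. Zhou, L. Chen, L. Luo and C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

## A Proof of Theorem 1

**Normalization.** When analyzing NFR, we replace $f$ by $\rho^2N^3f(\cdot/(\rho N))$, so that $\rho=N=1$. This multiplies gradients by $\rho N^2$ and Hessians by $N$. The algorithm commutes with this change. The quantities $\Theta$ and $\sqrt\rho\,\Delta_j\varepsilon^{-3/2}$, and Definition 2, are unaffected.

**Notation for one step.** When move $j$ is active, we freeze $x_{<j}$ and write $f$ for $\sigma_jf$ as a function of $x=x_j$ and $y=x_{>j}$. Put
$$H=\nabla^2f,\quad B=\nabla^2_{yy}f,\quad q=\nabla_yf,\quad R=-B^{-1}\nabla^2_{yx}f,\quad J=\begin{bmatrix}I\\R\end{bmatrix},\quad D=J^\top\nabla f,\quad S=J^\top HJ .$$
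The step is $d=Ju-(0,B^{-1}q)$, and the next iterate is $z^+=z+d$. Let
$$s=\|Ju\|\le\delta,\qquad\nu=\|B^{-1}q\|\le2\delta,\qquad a=s+\nu\ge\|d\| .$$
The potential is $V=f-\frac12q^\top B^{-1}q+2\nu^3$. Write $m(u)=D^\top u+\frac12u^\top Su$. Since $HJ=\begin{bmatrix}S\\0\end{bmatrix}$, we have
$$\nabla f^\top d+\tfrac12d^\top Hd=m(u)-\tfrac12q^\top B^{-1}q,\qquad \nabla f+Hd=(D+Su,\,0).\tag{3}$$

Comparison with $u=0$ gives $m(u)\le-2s^3$. If $s<\delta$, then also
$$D+Su=-6sJ^\top Ju,\qquad S+6sJ^\top J\succeq0 .\tag{4}$$
The equation is first-order optimality. The inequality is second-order optimality when $s=0$. When $s>0$, every $u'$ with $\|Ju'\|=s$ satisfies
$$0\le m(u')-m(u)=\tfrac12(u'-u)^\top(S+6sJ^\top J)(u'-u),$$
and the multiples of such differences $u'-u$ are dense.

**Lemma 3.** *For $z=(x,y)\in U_{j+1}$ there is $\bar z=(x,\bar y)\in\mathcal R_{j+1}$ with $\|\bar z-z\|\le2\nu$ and*
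$$f(\bar z)+\tfrac12\nu^3\le V(z)\le f(\bar z)+4\nu^3 .$$

*Proof.* Consider the map $v\mapsto v-B^{-1}\nabla_yf(x,y+v)$, with $B$ evaluated at $z$. Its value at $0$ has norm $\nu$. On the ball $\|v\|\le2\nu$, its derivative has norm at most $4\nu<1/2$. It therefore has a fixed point $v$ in this ball. Put $\bar y=y+v$.

For $i>j$, the singular values of $H_i(z)$ are at least $1/2>2\nu$. Hence $H_i(\bar z)$ has the same inertia, and $\bar z\in\mathcal R_{j+1}$.

By Taylor's theorem, $\|q+Bv\|\le2\nu^2$, and $f(\bar z)$ is within $\frac43\nu^3$ of
$$f(z)-\tfrac12q^\top B^{-1}q+\tfrac12(q+Bv)^\top B^{-1}(q+Bv).$$
The last term has absolute value at most $4\nu^4\le\nu^3/6$. Both inequalities follow. ∎

**Lemma 4.** *Every step satisfies $\|q(z^+)\|\le a^2/2$, $\ \nu(z^+)\le\frac32a^2$ and $V(z^+)\le V(z)-a^3/4$.*

*Proof.* The first bound follows from (3) and Taylor's theorem. Since $a\le0.03$, we have $\|B(z^+)^{-1}\|\le3$, which gives the second. Using (3) again,
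$$V(z^+)\le V(z)-2\nu^3+m(u)+\tfrac16a^3+\tfrac38a^4+\tfrac{27}4a^6\le V(z)-2(\nu^3+s^3)+\tfrac14a^3 .$$
Finally, $\nu^3+s^3\ge a^3/4$. ∎

Both proofs use the Lipschitz bound only within distance $2a$ of $z$.

**Proof of (a).** If (1) holds, then $z^*$ is interior to $U_2$, $\nu=0$, and $u=0$ is the unique minimizer. So $z^*$ is fixed.

Conversely, suppose $z^t\to z^*$. Pass to a subsequence with a constant active index $j$. The steps tend to zero, so $u\to0$. Since $R$ is bounded, $s\to0$, and then $\nu\to0$. By (4) and the definition of $U_{j+1}$, we obtain $g_j(z^*)=0$ and $\sigma_iS_i(z^*)\succeq0$ for all $i\ge j$.

If $j\ge2$, these pivots are invertible, so $z^*$ is interior to $U_j$. This contradicts move $j$ being active. Hence $j=1$ and (1) holds.

**Local estimates.** A point violating (1) is neither fixed nor a local minimax, so assume (1) from now on. Near $z^*$, move 1 is active. The inequality
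$$2s^3\le\|D\|s+\tfrac12\max\{0,-\lambda_{\min}(S)\}\,s^2$$
shows that $a\to0$ as $z\to z^*$, uniformly over the choice of $u$. Thus (4) and both lemmas apply near $z^*$. By uniqueness of the implicit function, $\bar z=(x,r_2(x))$. Hence
$$\phi(x)+\tfrac12\nu^3\le V(z)\le\phi(x)+4\nu^3 .\tag{5}$$
Equations (3) and (4) and the two lemmas also give
$$\|\nabla f(z^+)\|+\|\nabla\phi(x^+)\|+\nu(z^+)=O(a^2).\tag{6}$$

If a trajectory stays in a small closed ball about $z^*$, Lemma 4 gives $a_t\to0$. By (4), its accumulation points then satisfy (1) and are fixed points.

**Proof of (b).** Suppose $z^*$ is asymptotically stable. It is then isolated among fixed points. Starting from $(x,r_2(x))$ with $x$ near $x^*$, the monotonicity of $V$ gives $\phi(x)\ge V(z^*)=\phi(x^*)$. So $z^*$ is a local minimax.

Conversely, suppose $z^*$ is a local minimax that is isolated among fixed points. Then $x^*$ is a strict local minimum of $\phi$, since other local minima nearby would give fixed points. By (5), $z^*$ is a strict local minimum of the continuous function $V$.

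Given a small radius $\varrho$, choose $\varrho'<\varrho$ such that every step from the $\varrho'$-ball about $z^*$ lands in the $\varrho$-ball. Let $v_0>V(z^*)$ be the minimum of $V$ on the closed annulus between them. The neighborhood $\{\|z-z^*\|<\varrho',\ V<v_0\}$ is invariant. The only possible accumulation point of a trajectory in it is $z^*$.

**Proof of (c).** The function $\phi$ is analytic. The Łojasiewicz gradient inequality gives $\vartheta\in[2/3,1)$ with
$$|\phi(x)-\phi(x^*)|^{\vartheta}=O(\|\nabla\phi(x)\|)$$
near $x^*$. In particular, all nearby critical points of $\phi$ have value $\phi(x^*)$.

Suppose $z^*$ is not a local minimax. Start on the ridge, arbitrarily close to $z^*$, with $\phi(x)<\phi(x^*)$. If the trajectory stayed in a small ball, it would accumulate at a critical point with value below $\phi(x^*)$. This is impossible, so $z^*$ is unstable.

Now suppose $z^*$ is a local minimax. By (5), $G_t:=V(z^t)-\phi(x^*)\ge0$ while the iterates are near $z^*$. By (5) and (6), $G_t^\vartheta=O(a_{t-1}^2)$. Lemma 4 and the concavity of $G\mapsto G^{1-\vartheta}$ give a constant $C_1$ with
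$$a_t^3\le C_1a_{t-1}^2\big(G_t^{1-\vartheta}-G_{t+1}^{1-\vartheta}\big).$$
This also holds if $G_t=0$, since then $a_t=0$. By the AM–GM inequality,
$$a_t\le\tfrac23a_{t-1}+\tfrac{C_1}3\big(G_t^{1-\vartheta}-G_{t+1}^{1-\vartheta}\big).$$
Summing, as long as the iterates remain near $z^*$,
$$\sum_{t=0}^Ta_t\le3a_0+C_1G_0^{1-\vartheta}.\tag{7}$$
The right side tends to zero as $z^0\to z^*$. By induction on $T$, the trajectory stays in any prescribed neighborhood and has finite length. Its limit lies on the ridge, over a critical point of $\phi$ with value $\phi(x^*)$. The limit is therefore a local minimax.

**Proof of (d).** Since $S\succ0$ and $m(u)\le0$, we have $a=O(\|z-z^*\|)$. All pivots are invertible at $z^*$, hence so is $\nabla^2f(z^*)$. Now (6) gives $\|z^+-z^*\|=O(\|z-z^*\|^2)$. ∎

## B Proof of Theorem 2

### B.1 The matrix lemmas

*Proof of Lemma 1.* We have $S\succeq-(L+L^2b')I\succeq-\frac\Lambda2I$. Every $t\in[-b,b']$ satisfies $t^2\le b(2b'-t)$. Applying this to the eigenvalues of $B^{-1}$ gives
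$$CB^{-2}C^\top\preceq b\,(2L^2b'I+S-A)\preceq b\,(S+3L^2b'I).$$
Adding $I\preceq L^2bb'I$ finishes the proof. ∎

In the notation of Lemma 1, block elimination gives
$$H^{-1}=\operatorname{diag}(0,B^{-1})+JS^{-1}J^\top\tag{$\ast$}$$
whenever $S$ is invertible.

*Proof of Lemma 2.* Scale so that $L=1$. The case $l=1$ is immediate.

For $l\ge2$, let $B$ consist of the last $l-1$ blocks. The induction hypothesis for $-B$ gives $-n_{l-1}I\preceq B^{-1}\preceq n_{l-2}I$. Since $S\succ0$, the lower bound follows from $(\ast)$.

By Lemma 1,
$$\|JS^{-1}J^\top\|=\|S^{-1/2}J^\top JS^{-1/2}\|\le n_{l-1}(1+4\kappa n_{l-2}).$$
The largest eigenvalue of $H^{-1}$ is therefore at most
$$n_{l-2}+n_{l-1}+4\kappa n_{l-1}n_{l-2}\le6\kappa n_{l-1}n_{l-2}=n_l.\qquad∎$$

### B.2 The tubes are invariant

Return to the normalization and notation of Appendix A. There, $1/L\le N'\le1\le L\le\Theta$ and $\mu\ge1$.

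Let $z\in U_{j+1}$, and take $\bar z$ from Lemma 3. By Assumption 1, all pivots of index greater than $j$ have singular values at least $\mu$ at $\bar z$. Lemma 2 gives $\|H_i(\bar z)^{-1}\|\le1$ for $i>j$, and $-I\preceq B(\bar z)^{-1}\preceq N'I$.

The ball $\mathcal B$ of radius $1/4$ about $z$ lies within distance $1/2$ of $\bar z$. By Weyl's inequality, throughout $\mathcal B$ the matrices $H_i$ with $i>j$ keep their inertia, and
$$\|H_i^{-1}\|\le2,\qquad-2I\preceq B^{-1}\preceq2N'I .$$
Since $z^+\in\mathcal B$ and $\|q(z^+)\|\le a^2/2\le\delta$, we get $z^+\in U_{j+1}$. Thus the active index never increases.

### B.3 A short step gives an approximate solution

Let $\Lambda=8L^2N'=8\Theta$, $E=\begin{bmatrix}I\\0\end{bmatrix}$ and $K=H+\Lambda EE^\top$. Write $P=(S+\Lambda I)^{-1}$. Identity $(\ast)$ for $K$ reads
$$K^{-1}=\operatorname{diag}(0,B^{-1})+JPJ^\top .$$
Lemma 1 with $b=2$ and $b'=2N'$ then gives, throughout $\mathcal B$,
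$$\|K^{-1}\|\le4,\qquad E^\top K^{-1}E=P,\qquad\|E^\top K^{-1}\|^2=\|PJ^\top JP\|\le2\|P\|\le4/\Lambda .$$

The final correction costs one more oracle call. With $s,B,R,u$ computed at $z$, it is
$$z'=z^+-(0,\ 6sB^{-1}Ru),\qquad\hat z=z'-K(z')^{-1}\nabla f(z').\tag{8}$$

**Lemma 5.** *Let $0<\varepsilon\le1$, and suppose $a\le a_\varepsilon:=\sqrt\varepsilon/(200\,\Theta^{1/4})$. There is $\check z\in\mathcal R_{j+1}$, with the same $x$-component as $\hat z$, such that*
$$\|\check z-z\|\le2a,\qquad\|\check z-\hat z\|\le\varepsilon/L,\qquad\|\nabla f(\check z)\|\le\varepsilon,\qquad S(\check z)\succeq-\Theta^{3/4}\sqrt\varepsilon\,I .$$

*Proof.* Since $a<\delta$, (4) holds. By (3), (4) and $R^\top=-\nabla^2_{xy}f\,B^{-1}$,
$$\nabla f(z)+H(z)(z'-z)=-6sJu .$$
Also $\|z'-z\|\le a+12a^2\le1.12a$. Taylor's theorem gives $\|\nabla f(z')\|\le7a^2$.

Put $\zeta=\hat z-z'$. The bounds on $K^{-1}$ give
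$$\|\zeta\|\le28a^2,\qquad\Lambda\|E^\top\zeta\|\le14\sqrt\Lambda\,a^2\le40\sqrt\Theta\,a^2 .$$
Moreover, $\nabla f(\hat z)=-\Lambda EE^\top\zeta+\xi$ with $\|\xi\|\le\|\zeta\|^2/2\le392a^4$. In particular $\|q(\hat z)\|\le392a^4$. Since $\hat z\in\mathcal B$, it follows that $\hat z\in U_{j+1}$.

Lemma 3 now gives a ridge point $\check z$ with
$$\|\check z-\hat z\|\le1568a^4\le\varepsilon^2/\Theta\le\varepsilon/L .$$
Adding the three displacements shows that $\|\check z-z\|\le2a$. Since $1\le L\le\Theta$,
$$\|\nabla f(\check z)\|\le40\sqrt\Theta\,a^2+2000\,\Theta a^4\le\varepsilon .$$

For the curvature, (4) and Lemma 1 give $S\succeq-12a(S+\Lambda I)$ at $z$. Equivalently, $P(z)\preceq\frac{1+12a}\Lambda I$. Next,
$$P(\check z)-P(z)=E^\top K(\check z)^{-1}\big(H(z)-H(\check z)\big)K(z)^{-1}E$$
has norm at most $8a/\Lambda$. Hence $P(\check z)\preceq\frac{1+20a}\Lambda I$, and
$$S(\check z)\succeq-20a\Lambda I=-160\,\Theta aI\succeq-\Theta^{3/4}\sqrt\varepsilon\,I.\qquad∎$$

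### B.4 Counting steps

We first show that every step with active index $j\ge2$ has $a>a_{\varepsilon_1}$. Suppose not. Lemma 5 gives $\check z\in\mathcal R_{j+1}$ with $\|\nabla_xf(\check z)\|\le\gamma$ and $S(\check z)\succeq-\delta I\succ-\mu I$. Assumption 1 forces $S(\check z)\succeq\mu I$, and Lemma 2 then gives $\|H_j(\check z)^{-1}\|\le1$.

Since $\|z-\check z\|\le2a$, the matrix $H_j(z)$ has the same inertia as $H_j(\check z)$, and $\|H_j(z)^{-1}\|\le2$. Also
$$\|g_j(z)\|\le\varepsilon_1+2aL\le\delta^2+\delta/100\le\delta .$$
So $z\in U_j$, which contradicts the choice of $j$.

By Lemmas 3 and 4, the steps with active index $j$ satisfy $\sum a_t^3\le4\Delta_j<\infty$. Each move $j\ge2$ is therefore active for at most $4\Delta_j/a_{\varepsilon_1}^3$ steps. Move 1 takes at most $4\Delta_1/a_\varepsilon^3$ steps before one has $a\le a_\varepsilon$. At that step we apply (8) and return $\hat z$. Lemma 5 proves (b).

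For (a), move 1 is eventually active forever, and $a_t\to0$. Let $z^*$ be an accumulation point. By Lemma 5, it is a limit of points of $\mathcal R_2$ at which $\nabla f\to0$ and $S_1\succeq-o(1)I$. These points satisfy $\|H_i^{-1}\|\le1$ for $i\ge2$. Hence $z^*$ satisfies (1) and the hypotheses of Theorem 1.

If $S_1(z^*)$ is nonsingular, Theorem 1(d) applies. If $f$ is analytic, then $V(z^t)$ eventually decreases to $V(z^*)$, so $G_t\ge0$. This was the only use of local minimality in deriving (7). Applying (7) from an iterate close enough to $z^*$ proves convergence. ∎

## C Proof of Theorem 3

Multiplying $f$ by a constant, we may take $L=1$. Put $\kappa_0=\kappa/1024\ge1$.

### C.1 A quadratic game with a steep, flat ridge

We build symmetric matrices $M_l(p)$, for $p\in\{0,2\mu\}$, with $l$ blocks. The first block is a scalar with pivot $p$. The remaining pivots satisfy $(-1)^{i-1}S_i\succeq2\mu I$.

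Write $M_l=M_l(2\mu)$. Let $\tau_l$ be the largest eigenvalue of $M_l^{-1}$, with unit eigenvector $e_l$. Set $M_1=(2\mu)$ and $\tau_0=1$. For $l\ge2$, put
$$c_l=2^{-l-1},\qquad b_l=c_l\sqrt{\tau_{l-2}/\tau_{l-1}},$$
and define
$$M_2(p)=\begin{bmatrix}p-c_2^2&b_2\\b_2&-M_1\end{bmatrix},\qquad M_l(p)=\begin{bmatrix}p&b_le_{l-1}^\top&c_le_{l-2}^\top\\b_le_{l-1}&-M_{l-1}&0\\c_le_{l-2}&0&M_{l-2}\end{bmatrix}\quad(l\ge3).$$

Assign the blocks of $-M_{l-1}$ to moves $2,\dots,l$, and those of $M_{l-2}$ to moves $3,\dots,l$. The later pivots are then direct sums of pivots with the required signs. The first pivot is $p+b_l^2\tau_{l-1}-c_l^2\tau_{l-2}=p$.

Let $R$ be the slope of the ridge, that is, the lower part of $J_1$. Its component along $e_{l-1}$ is $b_l\tau_{l-1}$. Hence
$$\|R\|^2\ge b_l^2\tau_{l-1}^2=c_l^2\tau_{l-1}\tau_{l-2}.$$

We claim that $\tau_l$ is nondecreasing and that
$$\tau_l\ge4^l\kappa_0^{F_{l+2}-1}.$$
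This holds for $l=0,1$, since $\tau_1=\kappa/2$. For $l\ge2$, the induction hypothesis gives $\kappa c_l^2\tau_{l-2}\ge\kappa/64\ge4$. Test $(\ast)$ for $M_l$ on the vector $e_{l-1}$, padded with zeros. This gives
$$\tau_l\ge-\tau_{l-1}+\tfrac\kappa2c_l^2\tau_{l-1}\tau_{l-2}\ge\tfrac\kappa4c_l^2\tau_{l-1}\tau_{l-2}.$$
The right side is at least $\tau_{l-1}$. It is also at least $\kappa\,4^{l-5}\kappa_0^{F_{l+2}-2}=4^l\kappa_0^{F_{l+2}-1}$, which proves the claim.

In particular $b_l\le c_l$. Separating the block diagonal part from the border at each level gives
$$\|M_l(p)\|\le\tfrac1{64}+\sqrt2\sum_{i\ge2}c_i\le\tfrac12 .$$

Now take $M=M_k(0)$. Let $B$ consist of its last $k-1$ blocks, and put $\theta=\|R\|$ and $e=R/\theta$. Its quadratic form is $(y-Rx)^\top B(y-Rx)$, and
$$\theta^2\ge c_k^2\tau_{k-1}\tau_{k-2}\ge\tfrac1{16}\kappa_0^{F_{k+2}-2}.\tag{9}$$

### C.2 Embedding a minimization problem

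Let $h:\mathbb R^n\to\mathbb R$ be smooth and bounded below, with $\rho$-Lipschitz Hessian and $\|\nabla^2h\|\le1/(8N)$. Replace each scalar coordinate above by a vector in $\mathbb R^n$, so that $B$, $R$ and $e$ act through their Kronecker products with $I_n$. With $x=x_1$ and $y=x_{>1}$, define
$$f(x,y)=\tfrac12(y-Rx)^\top B(y-Rx)+h(e^\top y).$$
Item 1 of Assumption 1 holds.

We next check the pivots. Fix $j\ge2$. Let $X$ be the inverse of $H_j$ for the quadratic part alone, and let $S$ and $J$ be its first pivot and tangent matrix. Lemma 2 gives $\|X\|\le N$. Together with $(\ast)$, it also gives $\|JS^{-1}J^\top\|\le2N$. The first block row of $X$ is $S^{-1}J^\top$. Since $S$ is definite,
$$\|S^{-1}J^\top\|^2\le\|S^{-1}\|\,\|JS^{-1}J^\top\|\le N/\mu .$$

The term $h$ adds a perturbation $\Gamma$ of norm at most $1/(8N)$, which preserves inertia. The perturbed inverse is $X-X\Gamma(I+X\Gamma)^{-1}X$. Its first diagonal block is $S_j^{-1}$, so
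$$\|S_j^{-1}\|\le\frac1{2\mu}+\frac N\mu\cdot\frac1{7N}\le\frac1\mu .$$
Thus $\sigma_jS_j\succeq\mu I$ everywhere, for all $j\ge2$. By backward induction, every later move solves a strongly convex problem, and $\mathcal R_2$ is a graph over $x$. This proves item 2 for every $\gamma$, and item 3 for $j\ge2$.

Let $\beta=e^\top B^{-1}e$, a scalar with $|\beta|\le N$. On $\mathcal R_2$, writing $w=e^\top y$, we have $y-Rx=-B^{-1}e\,\nabla h(w)$. Consequently,
$$w=\theta x-\beta\nabla h(w),\qquad\nabla\phi(x)=\theta\,\nabla h(w),\qquad\phi(x)=h(w)+\tfrac\beta2\|\nabla h(w)\|^2 .$$
The first two identities and the bound on $\nabla^2h$ give
$$\|\nabla h(\theta x)\|\le2\|\nabla\phi(x)\|/\theta.\tag{10}$$

Smoothness gives $\|\nabla h\|^2\le(h-\inf h)/(4N)$. The third identity therefore implies
$$0\le\phi(x)-\inf h\le2\,(h(w)-\inf h).$$
This proves item 3 for $j=1$.

As the starting point, take the ridge point with $w=0$:
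$$x^0=\beta\nabla h(0)/\theta,\qquad y^0=Rx^0-B^{-1}e\,\nabla h(0).$$
It is determined by one query to $h$, and its gap is at most $2(h(0)-\inf h)$.

### C.3 The reduction

We use the following result of Carmon et al. (2020, Lemmas 5 and 6). There are absolute constants $\ell_1,\ell_2$ such that, for every integer $T\ge1$, there are a dimension $n$ and a distribution over smooth functions $h_0:\mathbb R^n\to\mathbb R$ with two properties.

- Every $h_0$ satisfies $h_0(0)-\inf h_0\le12T$ and $\|\nabla^2h_0\|\le\ell_1$, and its Hessian is $\ell_2$-Lipschitz.
- For any randomized algorithm with access to values and all derivatives, with probability at least $1/2$ its first $T$ queries all satisfy $\|\nabla h_0\|>1/2$.

Set
$$\lambda=2\sqrt{\frac{\ell_2\varepsilon}{\rho\theta}},\qquad h(w)=\frac{\rho\lambda^3}{\ell_2}\,h_0(w/\lambda),\qquad T=\Big\lfloor\frac{\ell_2\Delta}{24\rho\lambda^3}\Big\rfloor .$$
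We show that $Q\ge T-1$, for which we may assume $T\ge1$.

The Hessian of $h$ is $\rho$-Lipschitz and has norm at most $2\ell_1\sqrt{\rho\varepsilon/(\ell_2\theta)}$. Since $\theta\ge1/4$ and $\varepsilon\le c/(\rho N^2)$, this is at most $1/(8N)$ for a small absolute $c$. Section C.2 therefore applies, and the initial gap is at most $\Delta$.

A minimax algorithm with $Q$ queries can be simulated with $Q+1$ queries to $h_0$, including the query that determines $z^0$. If it outputs $x$, make one more query at $\theta x/\lambda$. By (10), $\|\nabla\phi(x)\|\le\varepsilon$ implies $\|\nabla h_0(\theta x/\lambda)\|\le1/2$. Success with probability at least $2/3$ therefore requires $Q+2>T$. Hence
$$Q\ \ge\ T-1\ \ge\ \frac{\theta^{3/2}\sqrt\rho\,\Delta}{192\sqrt{\ell_2}\,\varepsilon^{3/2}}-2 .$$
Substituting (9) completes the proof. ∎
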